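# Matching Markets meet the Certainty Effect: Low Regret or Stability, but Not Both

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in two-sided matching markets whose players follow cumulative prospect theory (CPT). Kunisetty and Ghosh showed that, for a Hölder continuous probability weight, the market can spend all but $O(\log T)$ of $T$ rounds in its player-optimal stable matching. We determine how far this guarantee extends. For a nondecreasing weight, logarithmic player-optimal regret is attainable if and only if the weight is right-continuous. It is attainable together with logarithmically many unstable rounds if and only if, in addition, the weight is continuous or the arms' priorities are acyclic in the sense of Ergin.

The conflict is severe under the *certainty effect*, a jump of the weight at probability one. Let $p$ be the smallest probability with which an arm pays its worst outcome. Without knowing $p$, one can attain regret $O(\log T+1/p)$, or alternatively $O(\log T+1/p)$ unstable rounds. However, every policy with the first guarantee is unstable for $\Omega(T)$ rounds on every noiseless market with comparable payoffs whose player-optimal stable matching is Pareto inefficient. With cyclic priorities, the best joint guarantee of the form $f(T)/p$ has $f(T)=\Theta(\sqrt T)$. Our regret upper bounds come from a coordinated algorithm that pays for exploration with Pareto-improving trades. We also show that the certainty effect makes an unknown corruption budget polynomially costly, even against an oblivious adversary.

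## 1 Introduction

Labor platforms, ride-hailing services and crowdsourcing sites repeatedly assign agents to scarce resources. An agent learns what a resource is worth only by using it, and competes with others for the chance. If preferences were known, deferred acceptance [2] would produce the player-optimal stable matching. A learning market therefore has two goals: it should rarely be unstable, and each agent should earn about as much as in that matching.

Liu, Mania and Jordan [3] cast this as a multi-armed bandit problem with $N$ players, $K\ge N$ arms and horizon $T$. For risk-neutral players the two goals are compatible. The algorithm of [4] spends $O(K\log T/\Delta^2)$ rounds outside the player-optimal stable matching, where $\Delta$ is the minimum preference gap, and [5] improves the regret when $K\gg N$. Kunisetty and Ghosh [1] extended both results to players who distort probabilities by a weight $w$, as in CPT [6]. For $\alpha$-Hölder weights, the first bound becomes $O(K\log T/\Delta^{2/\alpha})$. All these algorithms certify a preference by separating a lower confidence bound from an upper one.

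Continuity excludes a standard model of human choice. Most people prefer a sure 3000 to an 80% chance of 4000, yet most reverse their choice when both winning probabilities are divided by four [7]. This *certainty effect* is commonly modeled by letting $w$ jump at probability one [7, 8]. Value-at-Risk also corresponds to a weight with a jump.

Under the certainty effect, upper confidence bounds remain consistent but lower ones do not. One bad outcome proves that an arm is unsafe, whereas no run of good outcomes proves that it is safe. A lone player is untroubled by this, since she keeps using any arm that she overrates until it fails. In a market, she may overrate an arm that she never obtains, and her claim to it may harm others. This raises the following question.

> *For which weights, and in which markets, can players learn with both low regret and few unstable rounds?*

We answer this for all nondecreasing weights and all priorities, with rewards in $[0,1]$. Our lower bounds hold for every policy, centralized or not. Our upper bounds use a coordinator.

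### 1.1 Summary of Contributions

Our main lower bound is in Section 3. Under the certainty effect, regret $O(\log T+1/p)$ forces a constant fraction of all rounds to be unstable. This holds on every noiseless market with comparable payoffs whose player-optimal stable matching is Pareto inefficient, and hence on almost every large random market of this kind.

Section 4 shows that this regret is attainable. Our algorithm, `Trading-GS`, has a $\log T$ term of the same order as [1, Theorem 1], and the jump adds only a term independent of $T$. Whenever the player-optimal stable matching is Pareto efficient, its instability obeys the same bound. Thus inefficiency is exactly the condition under which the lower bound applies.

Section 5 gives the following classification.

| Weight | Priorities | $O(\log T)$ regret | $O(\log T)$ regret and instability |
|---|---|---|---|
| continuous | any | yes | yes |
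| right-continuous, with a jump | acyclic | yes | yes |
| right-continuous, with a jump | cyclic | yes | **no** |
| not right-continuous | any | no | no |

It also finds the exact polynomial price of pursuing both goals under the certainty effect, and separates the two goals for a Hölder weight.

Section 6 treats corruption. A known budget $C$ costs a term linear in $C$. For an unknown budget, a guarantee of order $(1+C)\operatorname{polylog}T$, as in [1, Theorem 4], is impossible even with polynomial dependence on $1/p$.

#### 1.1.1 Technical Challenges

Player-optimal regret is signed, so gains in some rounds can cancel losses in others. Our lower bounds therefore use alternative instances in which the player-optimal stable matching gives the relevant player her first choice, which rules out cancellation.

The algorithm exploits the same cancellation. It can never finish testing certain unmatched pairs, so it must test them at no cost. We show that a test is needed only at arms held by players on an envy cycle, and a trade along that cycle compensates the displaced player.

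## 2 Formulation

Logarithms are natural, $T\ge2$, and $\mathrm{kl}$ denotes the relative entropy between Bernoulli distributions.

### 2.1 Matching Market Model

There are $N$ players and $K\ge\max\{N,2\}$ arms. Each arm has a known strict priority order over the players. An *instance* $\nu$ assigns a distribution $\nu_{ia}$ on $[0,1]$ to each player $i$ and arm $a$.

In each round the players propose, and each arm accepts its highest-priority proposer. A player $i$ matched to $a$ receives an independent draw $Y_{ia}\sim\nu_{ia}$, and an unmatched player receives zero. A *policy* knows $T$, the priorities and the weight. It may randomize, and it may be run by a coordinator who sees all rewards.

Everyone prefers being matched to being unmatched. A matching is *stable* if no player and arm prefer each other to their partners. We write $m^*$ for the player-optimal stable matching, which every player weakly prefers to every other stable matching [2]. A matching is *Pareto efficient* if no other matching helps some player without hurting any player.

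The priorities are *cyclic* if there are distinct players $i,j,k$ and distinct arms $a,b$ such that
$$a\text{ ranks } i\text{ above } j\text{ above } k,\qquad b\text{ ranks } k\text{ above } i. \tag{1}$$
Otherwise they are *acyclic*, as in a serial dictatorship. Ergin [9, Theorem 1] proved that under acyclic priorities, $m^*$ is Pareto efficient for every profile of strict preferences.

### 2.2 Distorted Utility with Jumps

**Assumption 1.** The weight $w:[0,1]\to[0,1]$ is nondecreasing, with $w(0)=0$ and $w(1)=1$.

Player $i$ ranks the arms by the values
$$\mu_{ia}=\int_0^1 w\big(\mathbb P(Y_{ia}>z)\big)\,dz,$$
which we assume to be distinct. As in [1], the gap $\Delta=\Delta(\nu)$ is the smallest difference between two of the $\min\{K,N+1\}$ largest values of any one player.

A *certainty weight* has the form
$$w(x)=(1-\lambda)w_0(x)+\lambda\mathbf 1\{x=1\},\qquad 0<\lambda<1.$$
Here $w_0$ satisfies Assumption 1 and $|w_0(x)-w_0(y)|\le L|x-y|^\alpha$ for some $\alpha\in(0,1]$. An arm's value is then $1-\lambda$ times its $w_0$-value, plus $\lambda$ times its essential infimum $e_{ia}$. Define
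$$p(\nu)=\min_{i,a}\mathbb P(Y_{ia}=e_{ia}),\qquad \mathcal M_\delta=\{\nu:\Delta(\nu)\ge\delta,\ p(\nu)>0\}.$$
An instance is *noiseless* if all its payoffs are deterministic, in which case $p(\nu)=1$.

### 2.3 CPT Regret and Instability

Let $T_{ia}$ count the rounds in which $i$ is matched to $a$. The regret of player $i$ is
$$\mathrm{Reg}_i(\nu)=T\mu_{i,m_i^*}-\sum_a\mathbb E_\nu[T_{ia}]\,\mu_{ia}.$$
The *instability* $\mathrm{Unst}(\nu)$ is the expected number of rounds with an unstable matching, called binary stable regret in [13].

Both quantities are at most $\mathrm{Mis}(\nu)$, the expected number of rounds in which the matching differs from $m^*$. The proof of [1, Theorem 1] bounds $\mathrm{Mis}$, and so controls both.

## 3 The Certainty Effect Forces Instability

### 3.1 A Three-Player Example

We use a classical preference pattern [9, 11], which also underlies [3, Example 6].

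**Example 1.** Assume (1), and let $a'$ be a third arm. Fix $q\in[0,1]$ and $s\in(0,1)$ with $s\ne w(q)$.

- Player $i$ ranks $b$ first and $a$ second.
- Player $k$ ranks $a$ first and $b$ second.
- The two best arms of player $j$ are $a$, which pays $(1+\mathrm{Ber}(q))/2$, and $a'$, which pays $(1+s)/2$.
- The other players have distinct first choices outside $\{a,b,a'\}$.

Each player other than $j$ receives $1$ and $1/2$ from her first two choices. For $l\ge1$, every player receives $1/2-l/(2K)$ from her $(l+2)$-th choice. Since $\mu_{ja}=(1+w(q))/2$, the gap is at least $\min\{|w(q)-s|/2,\,1/(2K)\}$.

If $w(q)<s$, everyone obtains her first choice. If $w(q)>s$, then in deferred acceptance $j$ displaces $k$ from $a$, then $k$ displaces $i$ from $b$, and finally $i$ displaces $j$ from $a$. The outcome contains $(i,a)$, $(k,b)$ and $(j,a')$. It is Pareto inefficient because $i$ and $k$ would swap.

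*Intuition:* Player $j$ ends at $a'$ in both cases, but her opinion of $a$ decides what $i$ and $k$ receive. When $w(q)>s$, testing that opinion is unstable, and so is letting $i$ and $k$ swap. Doing neither costs them linear regret if $a$ has an undiscovered flaw. Under the certainty effect, an arbitrarily rare flaw suffices.

### 3.2 Instability Lower Bound

Call a pair $(i,a)$ *coveted* in $\nu$ if $\mu_{ia}>\mu_{i,m_i^*}$.

**Lemma 1.** *Let $\nu'$ differ from $\nu$ only on a set $D$ of pairs coveted in $\nu$, with $\mathrm{KL}(\nu_{ia}\|\nu'_{ia})\le d$ on $D$. Suppose that for some pair $(k,a)$ coveted in $\nu$, arm $a$ is both the best arm and the player-optimal stable arm of $k$ in $\nu'$. Then every policy with $B=\mathrm{Unst}(\nu)<T$ satisfies*
$$\mathrm{Reg}_k(\nu')\ge\Delta(\nu')\,T\exp\left(-\frac{\min\{N,|D|\}\,dB+\log2}{1-B/T}\right).$$

**Theorem 1.** *Let $w$ be a certainty weight. Let $\nu$ be any noiseless instance with payoffs in $(1-\lambda,1]$ for which $m^*$ is Pareto inefficient. There are $\delta,p_0>0$, independent of $T$, such that the following hold.*

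*(a) For each $p\in(0,p_0]$ there is $\nu_p\in\mathcal M_\delta$ with $p(\nu_p)\ge p$ such that every policy with $\mathrm{Unst}(\nu)\le T/2$ has*
$$\max_i\mathrm{Reg}_i(\nu_p)\ge\frac{\delta T}{4}\exp\big(-4Np\,\mathrm{Unst}(\nu)\big).$$

*(b) Fix $c\ge1$. If a policy has $\max_i\mathrm{Reg}_i(\nu')\le c\,(\log T+1/p(\nu'))$ for all $\nu'\in\mathcal M_\delta$, then for all sufficiently large $T$,*
$$\mathrm{Unst}(\nu)\ge\frac{\delta T}{100Nc}.$$

Both proofs are in Appendix B.

**Remark 1.** Suppose a policy has $O(\log T)$ instability on $\nu$, as the algorithm of [1, Theorem 1] does for Hölder weights. By part (a), it has linear regret on $\nu_p$ with $p=1/\log T$.

**Remark 2.** The hypothesis holds in typical markets. Take $N=K$, with independent uniform priorities and independent uniform payoffs in $(1-\lambda,1)$. The preferences are then independent and uniform, so $m^*$ is Pareto inefficient with probability tending to one as $N\to\infty$ [10, Corollary 3].

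## 4 `Trading-GS` and Logarithmic Regret

### 4.1 One-Sided Preference Estimation

Consider a pair with observations $X_1,\dots,X_n$. Let $\hat S_n(z)$ be the fraction of them exceeding $z$, and put $r_n=\sqrt{(\log T)/n}$. For a general weight we use the index
$$U=\int_0^1w\big(\min\{1,\hat S_n(z)+r_n\}\big)\,dz. \tag{2}$$

For a certainty weight we combine the estimator of [14] with the sample minimum, which was used as an index in [15]. We include a corruption budget $C$, equal to zero until Section 6. Put
$$\psi(n)=L(r_n+C/n)^\alpha,\qquad \hat e_n=\max\Big\{x\in[0,1]:\sum_{l\le n}(x-X_l)^+\le C\Big\},$$
$$U=\min\Big\{1,\ (1-\lambda)\Big(\int_0^1w_0(\hat S_n(z))\,dz+\psi(n)\Big)+\lambda\hat e_n\Big\}. \tag{3}$$
When $C=0$, $\hat e_n$ is the sample minimum. Unsampled pairs have index $1$, and $\psi(0)=\infty$.

### 4.2 Algorithm: `Trading-GS`

A *sweep* consists of $K$ round-robin rounds that match every pair once. The algorithm takes an index and a width function $\phi$. Let $\hat\Delta$ be the gap computed from the current indices in place of the values. Ties between indices are broken by a fixed order on the arms.

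**Algorithm 1 (`Trading-GS`).** Repeat the following until round $T$.

1. Let $n$ be the number of completed sweeps. If $8\phi(n)>\hat\Delta$, perform a sweep and return to Step 1.
2. Compute the player-optimal stable matching $m$ for the index rankings.
3. Draw an *envy edge* $i\to j$ whenever $i$ ranks $m_j$ above $m_i$ by index. Let $\mathcal A$ contain the edges $i\to j$ for which $j$ lies on a directed cycle.
4. If $\mathcal A$ is empty, play $m$ and return to Step 1.
5. Draw $i\to j$ uniformly from $\mathcal A$. Choose a simple cycle through $j$, let $j^+$ be the successor of $j$ on it, and set $g=U_{j,m_{j^+}}-U_{j,m_j}\in[0,1]$. Play one of the following.
   - With probability $1/3$, *trade*: modify $m$ by giving each player on the cycle her successor's arm.
   - With probability $g/6$, *audit*: modify $m$ by swapping the arms of $i$ and $j$.
   - Otherwise, play $m$.

We write `UCB-GS` for the variant that always plays $m$ after Step 2. Without sweeps, it is the centralized algorithm of [3] with our indices.

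**Theorem 2.** *Let $w$ be a certainty weight and let $p=p(\nu)>0$. Use index (3) and $\phi=2\psi$. For a universal constant $c_0$, put*
$$\Gamma=c_0\left[K\Big(\frac{24L}{\Delta}\Big)^{2/\alpha}\log T+\frac{NK(K+N^2/\Delta)}{p}\right].$$

*(a) `Trading-GS` has $\mathrm{Reg}_i\le\Gamma$ for every player.*

*(b) If $m^*$ is Pareto efficient, `Trading-GS` also has $\mathrm{Mis}\le\Gamma$.*

*(c) `UCB-GS` has $\mathrm{Unst}\le\Gamma$.*

The proof is in Appendix C. Neither algorithm knows $\Delta$ or $p$.

**Remark 3.** Parts (a) and (c) show that each goal is attainable alone. Now restrict attention to policies with regret $O(\log T+1/p)$ on each class $\mathcal M_\delta$. On a noiseless market with payoffs in $(1-\lambda,1]$, their least possible instability is $O(\log T)$ if $m^*$ is Pareto efficient, and $\Theta(T)$ otherwise.

## 5 Exact Limits of Logarithmic Learning

### 5.1 Characterization of Weights and Priorities

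In the next theorem, the constants in $O(\cdot)$ may depend on the instance.

**Theorem 3.** *Fix the priorities and a weight satisfying Assumption 1.*

*(a) Some policy has $\max_i\mathrm{Reg}_i\le O(\log T)$ on every instance if and only if $w$ is right-continuous.*

*(b) Some policy has both $\max_i\mathrm{Reg}_i\le O(\log T)$ and $\mathrm{Unst}=O(\log T)$ on every instance if and only if either $w$ is continuous, or $w$ is right-continuous and the priorities are acyclic.*

The proof is in Appendix D.

**Remark 4.** The quantile weights $w(x)=\mathbf 1\{x\ge\beta\}$, $0<\beta\le1$, are right-continuous with a jump. Players who use Value-at-Risk therefore face the same conflict.

### 5.2 The Price of Both Goals

We next ask for a joint guarantee that is polynomial in $1/p$. For $\kappa\ge1$, define
$$\Phi_\kappa(T)=\inf_{\text{policies}}\ \sup_{\nu\in\mathcal M_\delta}\ p(\nu)^\kappa\max\Big\{\mathrm{Unst}(\nu),\ \max_i\mathrm{Reg}_i(\nu)\Big\}.$$

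**Theorem 4.** *Fix a certainty weight, the priorities, $\kappa\ge1$ and a sufficiently small $\delta>0$. If the priorities are acyclic, then $\Phi_\kappa(T)=O(\log T)$. If they are cyclic, then*
$$\Phi_\kappa(T)=\Theta\big(T^{1/(1+\kappa)}\big).$$

The two goals also separate within the Hölder class of [1], through their dependence on the gap.

**Corollary 1.** *Let the priorities be cyclic. Let $w$ be the $\alpha$-Hölder weight equal to $\frac12(1-(1-2x)^\alpha)$ on $[0,\frac12]$ and to $x$ on $[\frac12,1]$. For each $0<\Delta\le\min\{1/16,1/(2K)\}$ there is an instance $\nu$ with gap $\Delta$ such that:*

*(a) every policy with logarithmic regret on all instances has $\liminf_T\mathrm{Unst}(\nu)/\log T\ge(8\Delta)^{-2/\alpha}$;*

*(b) one such policy has $\max_i\mathrm{Reg}_i(\nu)\le O(N^3K\Delta^{-3}\log T)$, with a universal constant.*

On these instances the exponent $2/\alpha$ of [1, Theorem 1] is necessary for stability, while the exponent for regret is at most $3$ for every $\alpha$. Theorem 4 and Corollary 1 are proved in Appendix E.

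## 6 Corrupted Markets with the Certainty Effect

### 6.1 Known Corruption Budget

As in [1], an adversary may alter observed rewards, with total absolute change at most $C$ for each player. It may see the history, the current matching and the current rewards. We clip observations to $[0,1]$, which cannot increase the corruption.

**Theorem 5.** *If $C$ is known, Theorem 2 holds with $\Gamma$ replaced by*
$$\Gamma+c_0C\left[K\Big(\frac{24L}{\Delta}\Big)^{1/\alpha}+\frac{NK(K+N^2/\Delta)}{p\Delta}\right].$$

### 6.2 Unknown Corruption Budget

**Theorem 6.** *Fix a certainty weight, any priorities, $\kappa\ge1$ and $0<\delta\le\min\{\lambda/4,1/(2K)\}$. Suppose a policy that is not told $C$ guarantees*
$$\max_i\mathrm{Reg}_i(\nu)\le f(T)\,(1+C)/p(\nu)^\kappa,\qquad f(T)\ge1,$$
*for all $\nu\in\mathcal M_\delta$, all $C\ge0$ and all oblivious adversaries. Then $f(T)=\Omega(T^{1/(1+\kappa)})$. For $\kappa=1$, the rate $f(T)=O(\sqrt T)$ is attainable.*

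By Theorem 5, a known budget allows $f(T)=O(\log T)$. The proofs are in Appendices C and F.

## 7 Conclusion

Logarithmic player-optimal regret needs only a right-continuous weight. Combining it with stability requires continuity or acyclic priorities, and under the certainty effect low regret can require permanent instability. We have not optimized the terms independent of $T$, and a decentralized version of `Trading-GS` remains open.

## Appendix A: Additional Related Work

*Markets and Bandits:* The closest earlier obstruction is [3, Example 6], in which deferred acceptance on UCB indices has linear player-optimal regret. Cen and Shah [16] address it with costs and transfers. That obstruction concerns a particular platform, and [4] attains both of our goals in the same risk-neutral model. Our lower bounds apply to all policies.

*School Choice:* Player $j$ in Example 1 is an interrupter in the sense of Kesten [11]. The cycle argument in Lemma 3 is related to the stable improvement cycles of Erdil and Ergin [12]. We use such cycles to decide which pairs to test and to pay for the tests.

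*Risk-Sensitive Bandits:* For one player, Hölder weights are treated in [14], continuous functionals in [17], and some discontinuous criteria in [15, 18]. Alternatives with vanishing relative entropy are a known source of super-logarithmic regret and of adaptation trade-offs [19, 20]. Those alternatives raise an inferior arm, as does the necessity proof for Theorem 3(a). The alternatives in Lemma 1 instead lower a coveted arm, which has no one-player counterpart.

*Adversarial Learning:* For means, an unknown budget can be handled when the adversary does not see the current action [21, 22]. Impossibility results are known when it does [23]. Theorem 6 uses the standard attack of imitating another instance [21], which the jump makes cheap even for an oblivious adversary.

## Appendix B: Proofs of Lemma 1 and Theorem 1

We use the change-of-measure inequality of [24]. For any $[0,1]$-valued function $Z$ of the history, the chain rule and data processing give
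$$\sum_{i,a}\mathbb E_\nu[T_{ia}]\,\mathrm{KL}(\nu_{ia}\|\nu'_{ia})\ \ge\ \mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z)\ \ge\ \mathbb E_\nu[Z]\log\frac1{\mathbb E_{\nu'}Z}-\log2. \tag{4}$$

**Proof of Lemma 1.** By the optimality of $m^*$, no stable matching of $\nu$ contains a coveted pair. A matching contains at most $\min\{N,|D|\}$ pairs of $D$. Hence the left side of (4) is at most $\min\{N,|D|\}\,dB$.

Take $Z=1-T_{ka}/T$. Since $(k,a)$ is coveted, $\mathbb E_\nu Z\ge1-B/T$. In $\nu'$, player $k$ has zero regret on $a$ and regret at least $\Delta(\nu')$ in every other round. Therefore $\mathrm{Reg}_k(\nu')\ge\Delta(\nu')\,T\,\mathbb E_{\nu'}Z$. Solving (4) for $\mathbb E_{\nu'}Z$ gives the claim. ∎

**Proof of Theorem 1.** Let $v_{ia}$ be the payoffs, and let $\gamma$ be the smallest difference between two payoffs of the same player. Choose $p_0\in(0,1/2]$ with $w_0(1-p_0)\ge1/2$, and put
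$$\delta=\min\Big\{\min_{i,a}v_{ia}-(1-\lambda),\ \frac{(1-\lambda)\gamma}{2}\Big\}.$$

(a) Let $m'$ Pareto dominate $m^*$, and let $D$ be the set of coveted pairs outside $m'$. Define $\nu_p$ by letting each pair of $D$ pay $0$ with probability $p$, and $v_{ia}$ otherwise. Then $p(\nu_p)\ge p$.

A pair of $D$ now has value $v_{ia}w(1-p)$, where $(1-\lambda)/2\le w(1-p)\le1-\lambda$. So a player's changed values are at least $\delta$ apart, and lie at least $\delta$ below all her unchanged values. Hence $\nu_p\in\mathcal M_\delta$.

The unchanged arms of player $i$ are $m_i'$ and arms no better than $m_i^*$. Thus $m'$ gives everyone her first choice in $\nu_p$, and is the player-optimal stable matching there.

Pick $k$ with $m_k'\ne m_k^*$. The pair $(k,m_k')$ is coveted in $\nu$, so Lemma 1 applies with $d=\log\frac1{1-p}\le2p$. Using $1-B/T\ge1/2$ gives (a).

(b) Take $p=16c/(\delta T)$. For large $T$ we have $p\le p_0$ and $c\log T\le\delta T/16$, so the assumed regret on $\nu_p$ is at most $\delta T/8$. If $\mathrm{Unst}(\nu)>T/2$, we are done. Otherwise (a) gives
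$$\mathrm{Unst}(\nu)\ge\frac{\log2}{4Np}\ge\frac{\delta T}{100Nc}.\qquad∎$$

## Appendix C: Proofs of Theorems 2 and 5

Given an index matrix $U$, put $\epsilon=\max\{\Delta,\hat\Delta\}/4$. Call a pair *tight* if $U_{ia}\le\mu_{ia}+\epsilon$, and *loose* otherwise. The *audit pairs* are the pairs $(i,m_j)$ with $i\to j$ in $\mathcal A$. Lemmas 2 and 3 assume that $U\ge\mu$ entrywise.

**Lemma 2.** *Let $(i,b)$ be tight, with $b$ among the first $N$ arms of $i$ by index. For $a\ne b$, put $x=\mu_{ia}-\mu_{ib}$ and $y=U_{ia}-U_{ib}$.*

*(a) If $x>0$, then $y>0$.*

*(b) If $(i,a)$ is also tight, then $x$ and $y$ have the same nonzero sign, $|x|\ge3|y|/4$, and $|y|\ge3\Delta/4$.*

**Proof.** We first show that $\max\{|x|,|y|\}\ge4\epsilon$. If $\hat\Delta\ge\Delta$, then $|y|\ge\hat\Delta=4\epsilon$. Otherwise $\epsilon=\Delta/4$. In this case $b$ is among the $N$ best arms of $i$ by value, since otherwise $N$ arms would have index at least $\mu_{ib}+\Delta>U_{ib}$. Hence $|x|\ge\Delta=4\epsilon$.

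(a) We have $y\ge x-\epsilon$. If $x>0\ge y$, this gives $|x|,|y|\le\epsilon$, a contradiction.

(b) Now $|x-y|\le\epsilon$. So $x$ and $y$ have the same nonzero sign, and the smaller absolute value is at least $3/4$ of the larger. By (a), $b$ is among the $N$ best arms by value, so $|x|\ge\Delta$. ∎

**Lemma 3.** *If all pairs of $m$ are tight, then $m$ is stable. If all audit pairs are tight as well, then $m=m^*$.*

**Proof.** Since $m$ is stable for the indices, every arm that $i$ ranks above $m_i$ by index is held by another player. So $m_i$ is among her first $N$ arms by index. By Lemma 2(a), a pair blocking $m$ for the values would also block it for the indices. Thus $m$ is stable.

Now suppose the audit pairs are tight, and let $I=\{i:m_i^*\ne m_i\}$. Each $i\in I$ prefers $m_i^*$ to $m_i$ by value, and hence by index. So $m_i^*=m_{\sigma(i)}$ for some envy edge $i\to\sigma(i)$. Player $\sigma(i)$ does not keep this arm in $m^*$, so $\sigma(i)\in I$. Since $\sigma$ is injective, it permutes $I$. Every player of $I$ therefore lies on an envy cycle, and all pairs of $m^*$ are tight.

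We claim that $m^*$ is stable for the indices. Suppose that $(i,a)$ blocks it. Then $i$ ranks $a$ above $m_i^*$ by index, and hence above $m_i$. So $a=m_j$ for some player $j$ whom $a$ prefers to $i$. There are two cases.

- If $j\notin I$, then $j$ also holds $a$ in $m^*$, so $(i,a)$ does not block.
- If $j\in I$, then $(i,a)$ is an audit pair and is tight. Lemma 2(b), with $b=m_i^*$, gives $\mu_{ia}>\mu_{i,m_i^*}$. So $(i,a)$ blocks $m^*$ for the values, which is impossible.

This proves the claim. Since $m$ is player-optimal for the indices, nobody ranks $m_i^*$ above $m_i$ by index. Hence $I$ is empty. ∎

Let $W$ be the expected number of rounds spent in sweeps. Call any other round *faulty* if some index is below its value at the start of the round, or if a currently loose pair is matched in it. Let $H$ be the expected number of faulty rounds.

**Lemma 4.** *`Trading-GS` has $\mathrm{Reg}_i\le W+8N^2H/\Delta$ for every player. The same bound holds for $\mathrm{Mis}$ if $m^*$ is Pareto efficient. `UCB-GS` has $\mathrm{Unst}\le W+H$.*

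**Proof.** The last statement follows from Lemma 3. For `Trading-GS`, call a non-sweep round *clean* if $U\ge\mu$ and all pairs of $m$ and all audit pairs are tight. Whether a round is clean is determined by the past.

*Clean rounds.* Here $m=m^*$ by Lemma 3. Every edge of an envy cycle belongs to $\mathcal A$. By Lemma 2(b), a trade therefore benefits everyone on the cycle, and it gives $j$ a gain of at least $3g/4$. An audit benefits $i$ and costs $j$ at most $1$.

So, given the selected edge, no player other than $j$ can lose, and the expected regret of $j$ is at most
$$\frac g6-\frac13\cdot\frac{3g}4\le0.$$
If $m^*$ is Pareto efficient, no such trade exists. Then $\mathcal A$ is empty and $m^*$ is played.

*Other non-sweep rounds.* We show that each is faulty with conditional probability at least $\Delta/(8N^2)$. If an index is below its value, the round is faulty with certainty. If a pair of $m$ is loose, it is faulty with probability at least $1/2$.

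In the remaining case some audit pair $(i,m_j)$ is loose, and its edge is selected with probability at least $1/N^2$. If $(j,m_{j^+})$ is loose, the trade matches that pair with probability $1/3$. Otherwise $g\ge3\Delta/4$ by Lemma 2(b), and the audit matches $(i,m_j)$ with probability at least $\Delta/8$.

The expected number of these rounds is thus at most $8N^2H/\Delta$. Each of them, and each sweep round, costs at most $1$. ∎

**Proof of Theorems 2 and 5.** Generate the uncorrupted rewards of each pair in advance, as an independent sequence. Let $G$ be the event that, for every pair and every $n\le T$, the empirical tail of the first $n$ uncorrupted rewards is uniformly within $r_n$ of the true tail $S$. The DKW inequality [25] bounds each failure probability by $2e^{-2nr_n^2}=2/T^2$. Hence
$$\mathbb P(G^c)\le2NK/T. \tag{5}$$

*Accuracy of the index.* Changing an observation by $u$ changes its tail indicator by $|u|$ in $L^1$. On $G$ we therefore have $\int_0^1|\hat S_n-S|\le r_n+C/n$. Hölder continuity and Jensen's inequality give
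$$\Big|\int_0^1w_0(\hat S_n)-\int_0^1w_0(S)\Big|\le\psi(n).$$

Uncorrupted rewards are almost surely at least their essential infimum $e$. So $\sum_l(e-X_l)^+\le C$, and $\hat e_n\ge e$. It follows that $U\ge\mu$ on $G$.

Call a pair *exposed* once more than $16C/\Delta$ of its uncorrupted samples equal $e$. For such a pair,
$$\sum_l(e+\Delta/8-X_l)^+>2C-C=C,$$
so $\hat e_n\le e+\Delta/8$. Thus on $G$, an exposed pair with at least $n$ samples satisfies
$$0\le U-\mu\le\phi(n)+\Delta/8. \tag{6}$$

Let $\tau_{ia}$ be the number of samples needed to expose $(i,a)$. It is a sum of $\lfloor16C/\Delta\rfloor+1$ geometric variables, each of mean at most $1/p$. Hence
$$\sum_{i,a}\mathbb E\tau_{ia}\le Q:=NK(1+16C/\Delta)/p.$$

*Faulty rounds.* In a non-sweep round after $n$ sweeps, every pair has at least $n$ samples and $\phi(n)\le\hat\Delta/8$. By (6), every exposed pair is then tight on $G$. So on $G$ each faulty round samples an unexposed pair, and (5) gives $H\le Q+2NK$.

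*Sweeps.* Let $n_0$ be the least $n$ with $\phi(n)\le\Delta/12$. Then
$$n_0\le1+4(24L/\Delta)^{2/\alpha}\log T+2C(24L/\Delta)^{1/\alpha}.$$
Suppose $G$ holds and $n\ge\max\{n_0,\max_{i,a}\tau_{ia}\}$ sweeps are complete. Then (6) holds for all pairs, and hence also for the order statistics of each player's indices and values. Therefore
$$\hat\Delta\ge\Delta-\Delta/12-\Delta/8\ge8\phi(n),$$
and no further sweep starts. This gives $W\le Kn_0+KQ+2NK$.

Substituting the bounds on $H$ and $W$ into Lemma 4 proves both theorems. ∎

## Appendix D: Proof of Theorem 3

**Sufficiency.** Let $w$ be right-continuous, and run `Trading-GS` with index (2) and $\phi\equiv0$. There are no sweeps. On $G$,
$$\mu\le U\le\int_0^1w\big(\min\{1,S(z)+2r_n\}\big)\,dz. \tag{7}$$
By dominated convergence, the right side tends to $\mu$ as $r_n\downarrow0$. So there is $\eta>0$, depending on the instance but not on $T$, such that every pair with $r_n\le\eta$ is tight on $G$. Hence
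$$H\le NK\big(\lceil\eta^{-2}\log T\rceil+2\big). \tag{8}$$
Lemma 4 gives logarithmic regret. Under acyclic priorities $m^*$ is Pareto efficient by Ergin's theorem, so the lemma also gives $\mathrm{Mis}=O(\log T)$.

Now let $w$ be continuous, with modulus of continuity $\omega$. Run `UCB-GS` with index (2), $\phi(n)=\omega(2r_n)$ and $\phi(0)=\infty$. On $G$, all index errors lie in $[0,\phi(n)]$ after $n$ sweeps. Thus all pairs are tight in non-sweep rounds, and $m=m^*$ by Lemma 3. As in Appendix C, sweeping ends once $\phi(n)\le\Delta/12$, which takes $O(\log T)$ sweeps. With (5), this gives $\mathrm{Mis}=O(\log T)$.

For necessity we embed a two-armed bandit in the market.

**Example 2.** Take distinct arms $a,b$, and let $i$ be the highest-priority player at $a$. Her two best arms are $a$, which pays $(1+\mathrm{Ber}(q))/2$, and $b$, which pays $(1+s)/2$. The other players have distinct first choices different from $b$. The remaining payoffs are as in Example 1, and the same gap bound holds. Whether $w(q)<s$ or $w(q)>s$, player $i$ receives her best arm in $m^*$.

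**Necessity in (a).** If $w$ is not right-continuous, choose $q<1$ and $s$ with $w(q)<s<w(q+)$. Let $\nu$ and $\nu'$ be Example 2 with parameters $q$ and $q'\in(q,1)$, and put $Z=1-T_{ia}/T$.

Logarithmic regret on $\nu$ gives $\mathbb E_\nu T_{ia}\le c\log T$, with $c$ independent of $q'$. In particular $\mathbb E_\nu Z\to1$. Logarithmic regret on $\nu'$ gives $\mathbb E_{\nu'}Z=O((\log T)/T)$. Dividing (4) by $\log T$ and letting $T\to\infty$ yields $c\,\mathrm{kl}(q,q')\ge1$. This fails for $q'$ close to $q$.

**Necessity in (b).** By (a), it remains to treat cyclic priorities and a weight with $w(q-)<w(q)$ for some $q>0$. Choose $s$ strictly between these two numbers. Let $\nu$ and $\nu'$ be Example 1 with parameters $q$ and $q'\in(0,q)$.

Suppose that $\mathrm{Unst}(\nu)\le c\log T$. Lemma 1, with $D=\{(j,a)\}$, gives
$$\mathrm{Reg}_k(\nu')\ge T^{1-c\,\mathrm{kl}(q,q')-o(1)}. \tag{9}$$
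For $q'$ close to $q$, this is not logarithmic. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** The acyclic case follows from Theorem 2(b) and Ergin's theorem. Assume that the priorities are cyclic.

*Lower bound.* Realize the inefficient preference profile of Example 1 by deterministic payoffs in $(1-\lambda,1]$. Theorem 1 applies to this instance $\nu$. Take $\delta$ no larger than the constant in its proof, so that $\nu$ and all $\nu_p$ belong to $\mathcal M_\delta$.

For a given policy, let $f$ be the larger of $1/p_0$ and the supremum in the definition of $\Phi_\kappa$. Then $\mathrm{Unst}(\nu)\le f$. If $f\le T/2$, Theorem 1(a) with $p=1/f$ gives
$$f^{1+\kappa}\ge\max_i\mathrm{Reg}_i(\nu_p)\ge\delta Te^{-4N}/4.$$
In either case $f=\Omega(T^{1/(1+\kappa)})$.

*Upper bound.* Perform $n=\lceil T^{1/(1+\kappa)}\rceil$ sweeps, then commit to the player-optimal stable matching for index (3). For large $T$ we have $2\psi(n)\le\delta/8$. By (6) and Lemma 3, the committed matching is $m^*$ whenever $G$ holds and every pair is exposed.

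Write $p=p(\nu)$. Each pair is unexposed with probability at most $e^{-pn}$, and $p^\kappa e^{-pn}\le(\kappa/n)^\kappa$. Therefore
$$p^\kappa\,\mathrm{Mis}(\nu)\le Kn+2NK+NKT(\kappa/n)^\kappa=O\big(T^{1/(1+\kappa)}\big).\qquad∎$$

**Proof of Corollary 1.** Let $\nu$ be Example 1 with $q=1/2$ and $s=1/2-2\Delta$. Its gap is $\Delta$.

(a) Put $u=(8\Delta)^{1/\alpha}\le1/2$ and $q'=(1-u)/2$. Then $w(q')=1/2-4\Delta<s$, and
$$\mathrm{kl}(q,q')=-\tfrac12\log(1-u^2)\le u^2.$$
Suppose that $\mathrm{Unst}(\nu)\le c\log T$ along a subsequence, with $c<u^{-2}$. Lemma 1 then gives (9) along that subsequence, which contradicts logarithmic regret.

(b) Use `Trading-GS` with index (2) and $\phi\equiv0$, which has logarithmic regret on all instances by Appendix D. Every tail probability $S$ of $\nu$ lies in $\{0,\frac12,1\}$. At these points $w(\min\{1,S+y\})\le w(S)+y$ for all $y\ge0$. By (7), we may take $\eta=\Delta/8$ in (8). Lemma 4 gives the bound. ∎

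## Appendix F: Proof of Theorem 6

*Lower bound.* Write $f=f(T)$. We may assume that $f<\lambda T/16$, since otherwise the claim holds. Put $p=(16f/(\lambda T))^{1/\kappa}<1$.

Use Example 2 with $s=1-\lambda/2$. The instances with $q=1$ and $q=1-p$ both belong to $\mathcal M_\delta$. For $q=1-p$ and no corruption, each round on $a$ costs player $i$ at least $\lambda/4$, and no round has negative regret. The guarantee implies
$$\mathbb E T_{ia}\le\frac{4f}{\lambda p^\kappa}=\frac T4.$$

Now take $q=1$. Before play, the adversary marks each round independently with probability $p$. In the first $\lfloor4pT\rfloor$ marked rounds it changes the reward of $(i,a)$ from $1$ to $1/2$. This adversary is oblivious and respects the budget $C=2pT$.

Couple the two runs through the marks and the policy's randomness. They coincide unless more than $4pT$ rounds are marked, which has probability at most $1/4$ by Markov's inequality. So $\mathbb ET_{ia}\le T/2$ in the corrupted run.

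In that run, every round away from $a$ costs player $i$ at least $\lambda/4$. The instance is noiseless, so the guarantee gives
$$f\,(1+2pT)\ge\lambda T/8.$$
Since $f<\lambda T/16$, we obtain $fp\ge\lambda/32$. Raising this to the power $\kappa$ yields
$$f^{1+\kappa}\ge(\lambda/32)^\kappa\,\lambda T/16.$$

*Upper bound for $\kappa=1$.* Run `Trading-GS` with the budget $\sqrt T$ in (3). If $C\le\sqrt T$, Theorem 5 gives regret $O(\sqrt T/p(\nu))$. Otherwise the regret is at most $T\le C\sqrt T$. ∎
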